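# Deep Linear Networks of Odd Depth Forget Their Strongest Features Beyond the Route to Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the edge of stability (EOS), the top singular values of a deep linear network (DLN) trained by gradient descent (GD) oscillate, double their period and become chaotic, while the layers grow more balanced. We ask what follows chaos. For every odd depth $L\ge3$, we find an interval of learning rates in which GD stays bounded but forgets its strongest features. From almost every small balanced, aligned initialization, the top $p$ features are learned and then erased, while the weaker ones are kept. With generic unequal layer scales, each top feature is relearned infinitely often, yet it is present during at most $T^{\theta+o(1)}$ of the first $T$ steps, where $\theta<0.9/(L-2)$. Balancing causes this, because the network needs its imbalance to cross the saddle at the origin. For rank-one targets we also remove alignment. There, an arbitrarily small random jitter of the learning rate makes the time-averaged norm of the network tend to zero from every small initialization.

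## 1 Introduction

A minimum of sharpness $S$ is linearly stable for GD only if the learning rate satisfies $\eta\le2/S$. Deep networks are often trained at this limit (Cohen et al., 2021), and DLNs are among the few models in which the dynamics past it can be analyzed. Ghosh et al. (2025) showed that the top singular values of a DLN then oscillate with period two, and that the balancing gap between layers shrinks. Their experiments display a period-doubling route to chaos. They interpret balancing as a drift toward the flattest minimum.

Their loss curves also begin with a plateau, during which GD leaves the saddle at the origin. This suggests a question that joins the two ends of training.

> **Question.** Can the oscillations throw the network back onto the saddle from which it started? If so, what does balancing do to its recovery?

Kim and Lee (2026) computed the learning rate at which the worst overshoot of a balanced scalar chain first crosses zero, and used it as a ceiling for their analysis. We determine the long-run behavior just above this ceiling, with and without balance. Our main results are as follows.

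- **Forgetting of the Top Features.** From a balanced initialization, GD erases the top $p$ features, where $p$ is set by the learning rate. The network can converge to the target *minus* its best rank-$p$ approximation (Theorem 1).

- **Balancing Makes Relearning Rare.** An unbalanced network recovers after each collapse, but the collapse shrinks the gap on which recovery depends. Each top feature is absent for a fraction of time tending to one (Theorem 2). At width one, this gives an open set of initializations from almost all of which GD never converges, while its empirical distribution converges to a point mass at a saddle.

- **Forgetting Without Alignment.** An exact identity for the matrix balancing gap gives a Lyapunov function that remains valid in the chaotic regime (Proposition 2). With it we prove forgetting for rank-one targets at any width, with no assumption on the singular vectors (Theorem 3).

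## 2 Notation and Problem Setup

**Notation.** Norms are Euclidean or Frobenius, and $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. The depth $L\ge3$ is odd throughout, so every real number has a unique real $L$-th root.

**Deep Matrix Factorization Loss.** Let $M_\star=U\Sigma V^\top\in\mathbb R^{d\times d}$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$ and singular vectors $u_i,v_i$. For $\Theta=(W_1,\dots,W_L)$ with $d\times d$ layers,

$$f(\Theta)=\tfrac12\|W_{L:1}-M_\star\|^2 .$$

The strength of the $i$-th feature at time $t$ is $s_i(t)=u_i^\top W_{L:1}(t)v_i$.

**Optimization.** GD iterates $\Theta(t+1)=\Theta(t)-\eta\nabla f(\Theta(t))$. The normalized learning rate of feature $i$ is $h_i=\eta\sigma_i^{2-2/L}$. This feature is beyond the EOS when $h_i>2/L$.

**Initialization.** The *aligned* initialization is

$$W_\ell(0)=\alpha_\ell I\quad(\ell<L),\qquad W_L(0)=\alpha_LUV^\top,\qquad \alpha_\ell>0. \tag{1}$$

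It is *balanced* if all $\alpha_\ell$ equal $\alpha$. For positive semidefinite targets, this is the balanced initialization of Ghosh et al. (2025). By induction, the layers stay diagonal in the singular bases of $M_\star$. After division by $\sigma_i^{1/L}$, their $i$-th diagonal entries perform GD with step $h_i$ on

$$\tfrac12(w_1\cdots w_L-1)^2. \tag{2}$$

Proposition 2 and Theorem 3 allow arbitrary small matrices in place of (1).

## 3 Deep Matrix Factorization Beyond the Route to Chaos

### 3.1 Assumptions and Analytical Tools

#### 3.1.1 The Forgetting Window

If all $w_\ell$ equal $x$, a step of size $h$ on (2) sends $x$ to

$$F(x)=F_h(x)=x\,z(x),\qquad z(x)=1+hx^{L-2}(1-x^L).$$

Let $\bar x=\max_{[0,1]}F$ be the largest overshoot, and put

$$\gamma(h)=1-z(\bar x)=h\bar x^{L-2}(\bar x^L-1),\qquad m(x)=1-hx^{2L-2}.$$

The step after the largest overshoot crosses zero exactly when $\gamma>1$.

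**Definition 1 (Forgetting Window).** Let $\mathcal H_L=\{h:1<\gamma(h)<1.1\}$. Let $\mathcal H_L^*$ be the set of $h\in\mathcal H_L$ such that $|m(x)\,m(F(x))|<1$ for all $x\in(0,1]$.

The constant $1.1$ is chosen for convenience. The condition on $m$ is needed only for unaligned networks.

**Proposition 1 (Collapse of the Balanced Map).**

(a) There is a unique $h_{\rm c}$ with $\gamma(h_{\rm c})=1$, and $\mathcal H_L$ is an open interval with left endpoint $h_{\rm c}$. The set $\mathcal H_L^*$ contains a nonempty open interval with the same left endpoint. Moreover, $\mathcal H_3^*\supset[1.221,1.25]$.

(b) If $h\in\mathcal H_L$, the $F$-orbit of almost every $x\in(0,\bar x]$ becomes negative and then tends to $0$.

The number $h_{\rm c}$ is the return threshold of Kim and Lee (2026), who show that $Lh_{\rm c}=\Theta(\log L)$.

#### 3.1.2 Balancing Without Alignment

The balancing gaps of a general network are $B_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$. With $G_\ell=\nabla_{W_\ell}f$, define

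$$K_\ell=G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top,\qquad X_\ell=W_{\ell+1}G_\ell-G_{\ell+1}W_\ell,$$

$$Z_\ell=W_{L:\ell+1}^\top(W_{L:1}-M_\star)W_{\ell:1}^\top,\qquad \Omega_\ell=Z_\ell-Z_\ell^\top .$$

**Lemma 1 (Balancing Identity).** A GD step replaces $B_\ell$ by $B_\ell+\eta^2K_\ell$. With $\omega_\ell=\ell(L-\ell)$,

$$\sum_{\ell=1}^{L-1}\omega_\ell\langle B_\ell,K_\ell\rangle=-\sum_{\ell=1}^{L-1}\big(\omega_\ell\|X_\ell\|^2+\|\Omega_\ell\|^2\big)+\frac{L-1}2\big(\|\Omega_0\|^2+\|\Omega_L\|^2\big).$$

The only positive terms measure the misalignment of the end-to-end matrix with the target. For rank-one targets they can be absorbed, with the following consequence.

**Proposition 2 (Reduction to the Balanced Map).** Let $r=1$ and $h_1\in\mathcal H_L^*$. There are $\alpha_0,\tau_0>0$ with the following property. Run GD from any $\|\Theta(0)\|\le\alpha_0$, with any normalized learning rates $h(t)\in[h_1-\tau_0,h_1+\tau_0]$. Then the iterates are bounded, and $x_t=(s_1(t)/\sigma_1)^{1/L}$ satisfies

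$$W_{L:1}(t)-x_t^LM_\star\to0,\qquad x_{t+1}-F_{h(t)}(x_t)\to0 .$$

### 3.2 Main Results

In the first two theorems, assume that $h_1,\dots,h_p\in\mathcal H_L$ and that $h_k<h_{\rm c}$ for $p<k\le r$.

**Theorem 1 (Rank-$p$ Forgetting).** For almost every sufficiently small $\alpha$, GD from the balanced initialization is bounded and satisfies

$$\sup_t s_i(t)>\sigma_i\ \text{ and }\ s_i(t)\to0\quad(i\le p),\qquad \inf_ts_k(t)>0\quad(p<k\le r).$$

If also $h_k\le1/L$ for $k>p$, then $W_{L:1}(t)\to\sum_{k>p}\sigma_ku_kv_k^\top$.

Thus $h_{\rm c}$ is the exact threshold for forgetting. Exact balance is not generic, and a generic gap lets the network cross the saddle. The next result shows that this does not restore the feature on average.

**Theorem 2 (Relearning Is Recurrent but Rare).** There is $\alpha_0>0$ such that, for almost every $(\alpha_1,\dots,\alpha_L)\in(0,\alpha_0)^L$, GD from (1) is bounded and $\inf_ts_k(t)>0$ for $p<k\le r$. For each $i\le p$, the balancing gap of feature $i$ tends to zero, and

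$$\limsup_{t\to\infty}s_i(t)\ge\sigma_i .$$

Nevertheless, for every $\varepsilon>0$,

$$\#\{t\le T:|s_i(t)|\ge\varepsilon\}\le T^{\theta_i+o(1)},\qquad \theta_i=\frac{2\log2}{(L-2)\log\frac1{\gamma(h_i)^2-1}}<\frac{0.9}{L-2}.$$

When the product changes sign, the gap $\beta$ is multiplied by at most about $\gamma^2-1$. To return to a positive product, the network must pass within $O(\sqrt\beta)$ of the origin, which takes at least of order $\beta^{-(L-2)/2}$ steps. The main difficulty is to show that the chaotic bursts between these plateaus do not lengthen just as quickly.

For $d=1$, the initializations (1) fill an open subset of the whole parameter space. Almost all of the small ones have $\frac1T\sum_{t<T}\delta_{\Theta(t)}\to\delta_0$, although $\Theta(t)$ does not converge.

**Theorem 3 (Forgetting Without Alignment).** Let $r=1$, let $d$ be arbitrary, and let $h_1\in\mathcal H_L^*$.

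(a) For all $\varepsilon>0$ and $n\in\mathbb N$ there is $\alpha_0>0$ such that the following holds. From almost every $\|\Theta(0)\|\le\alpha_0$, GD has infinitely many runs of $n$ consecutive steps with $\|W_{L:1}\|<\varepsilon$.

(b) There are $\alpha_0,\tau_0>0$ such that the following holds for every $\tau\in(0,\tau_0]$ and every $\|\Theta(0)\|\le\alpha_0$. If the $h(t)$ are independent and uniform on $[h_1-\tau,h_1+\tau]$, then almost surely

$$\frac1T\sum_{t<T}\|W_{L:1}(t)\|\to0,\qquad \frac1T\sum_{t<T}f(\Theta(t))\to f(0).$$

In both cases, if $f(\Theta(0))<f(0)$, then $s_1(t)\ge0.99\,\sigma_1$ at some time.

All proofs are in Appendix B.

## 4 A Worked Example

The bifurcation plot of Ghosh et al. (2025) uses $L=3$ and singular values $10,6,3$, for which the EOS is at $\eta\approx0.031$. At $\eta=0.057$ we have $h_1\approx1.228\in\mathcal H_3$ and $h_2\approx0.62<h_{\rm c}$. By Theorems 1 and 2, the aligned network keeps the features of strength $6$ and $3$, and almost always lacks the feature of strength $10$.

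A single collapse can be checked by hand. For $L=3$ and $h=5/4$,

$$0.84\ \mapsto\ 1.199\ \mapsto\ -0.104\ \mapsto\ -0.090\ \mapsto\ \cdots\ \to\ 0 .$$

The second step multiplies a small balancing gap by about $0.18$ in absolute value. These numbers are direct evaluations, and we report no simulations.

## 5 Conclusion and Limitations

At odd depth, the route to chaos is followed by a regime in which GD is bounded and its strongest features are almost always missing. Balancing, which favors flat minima at smaller learning rates, here holds the network near a saddle.

The mechanism needs odd depth, since at even depth flipping every layer leaves the product unchanged. We do not claim that the window or the exponent $\theta_i$ is optimal. Theorem 2 concerns generic scales and does not cover a layer initialized exactly at zero. For unaligned networks we treat only rank-one targets, prove the time-average statement only with jitter, and do not decide whether relearning occurs infinitely often.

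---

# Appendix

## A Discussion on Related Work

**Beyond the Edge of Stability.** Chen and Bruna (2023) and Ghosh et al. (2025) study period-two orbits. MacDonald and Vidal (2026) prove local convergence to such orbits without alignment, for learning rates slightly above the EOS. Chen et al. (2023) and Liang and Montúfar (2025) prove chaos in quadratic and two-layer models.

The closest works are Kim and Lee (2026), who identify $h_{\rm c}$ and illustrate the sign flip, and Hofmann (2026), who analyzes the balanced map at even depth. Hofmann also uses the Schwarzian derivative after a power change of variable, and shows that aligned orbits with two features can be unstable to rotations. We know of no earlier result on forgetting above $h_{\rm c}$.

**Deep Linear Networks.** Gradient flow conserves $B_\ell$ (Arora et al., 2018). The scalar gap recursion in (3) below appears in Kreisler et al. (2023) and Ghosh et al. (2025). It is also known that balanced networks cannot change the sign of their product with small steps (Chou et al., 2024), and that this passage can be very slow in deep networks (Shamir, 2019). In those works the wrong sign is present at initialization. Here GD produces it after learning the feature.

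**Slowing Recurrence.** Ever longer visits to saddles are familiar from heteroclinic attractors (Takens, 1994) and cycling chaos (Dellnitz et al., 1995). Volume counts and invariant cones are standard tools of smooth dynamics, and we prove the versions we need.

## B Deferred Proofs

A prime on a state variable denotes its value after one step. Constants $c,C>0$ may depend on $L,d,h$ and may change from line to line. Each GD map below is polynomial and has identity Jacobian at $0$. Hence preimages of null sets are null.

### B.1 Proofs for the Balanced Map

#### B.1.1 Supporting Lemmas

By Descartes' rule, $F'(x)=1+h(L-1)x^{L-2}-h(2L-1)x^{2L-2}$ has exactly one positive zero $x_{\rm c}$, and it is simple. If $hL\le1$, then $F$ increases on $[0,1]$ and $\gamma=0$. If $hL>1$, then $x_{\rm c}<1<\bar x=F(x_{\rm c})$, and $\bar x$ and $\gamma$ increase continuously and strictly with $h$.

At $h=3/2$ and $x=2^{-1/L}$ we have $F(x)=x+\frac3{8x}>2^{1/3}$, so $\gamma>3/2$. Therefore $h_{\rm c}$ exists and is unique, $\mathcal H_L$ is an open interval, and $\gamma<1.1$ implies $h<3/2$.

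For $s=x^L\in[0,1]$, we have

$$x^{L-2}(1-s)\le s^{1/3}(1-s)<\tfrac12,\qquad x^{L-1}(1-s)\le s^{2/3}(1-s)<\tfrac13 .$$

Thus $h<3/2$ gives $z<7/4$ on $[0,1]$ and $\bar x<3/2$.

**Lemma 2 (Trapping Interval).** For $h\in\mathcal H_L$ there is a compact interval $\mathcal I$ whose interior contains $[0,\bar x]$ and $F(\mathcal I)$, and on which $-0.11<z<7/4$. Its negative points satisfy $|x|<0.16$, $3/4<z<1$ and $F'>1/2$.

*Proof.* Take $\mathcal I=[F(\bar x+s)-s,\ \bar x+s]$ with $s>0$ small. Since $F(\bar x)=-\bar x(\gamma-1)>-0.15$, its negative points have $|x|<0.16$. The bounds there follow by substitution, using $h<3/2$. On $[1,\bar x+s]$, the function $z$ decreases to a value close to $1-\gamma$. Finally, $F$ maps $[0,\bar x+s]$ onto $[F(\bar x+s),\bar x]$ and moves negative points toward $0$. ∎

We use the following consequence twice.

**(★)** Suppose $x_t\in\mathcal I$ and $x_{t+1}-F_{h(t)}(x_t)\to0$, with $h(t)$ near $h$. Fix $\lambda<1$ and $\varepsilon>0$. Then every sufficiently late run of times with $x_t<\lambda$ contains at most $C_{\varepsilon,\lambda}$ times with $|x_t|\ge\varepsilon$.

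Indeed, a late step of such a run raises $x$ by a fixed amount if $|x|\ge\varepsilon/2$, and never lowers it by $\varepsilon/2$.

Fix $h\in\mathcal H_L$, and let $x_*\in(1,\bar x)$ be the positive zero of $F$. Let $\phi_0,\phi_1$ be the inverse branches of $F$ that map $(0,\bar x)$ onto $(0,x_{\rm c})$ and $(x_{\rm c},x_*)$. Put

$$x_-=\phi_0(x_*),\qquad x_+=\phi_1(x_*),\qquad H=(x_-,x_+),\qquad Y=[x_+,x_*].$$

Points of $H$ are negative after two steps and remain so. For a word $\mathbf k=(k_1,\dots,k_n)$ of nonnegative integers, define

$$\chi_{\mathbf k}=\phi_1\phi_0^{k_1}\circ\dots\circ\phi_1\phi_0^{k_n},\qquad a(\mathbf k)=\max_Y|\chi_{\mathbf k}'| .$$

The intervals $\chi_{\mathbf k}(Y)$, over words of length $n$, cover the points of $Y$ that return to $Y$ at least $n$ times.

**Lemma 3 (Summable Branches).** The sum of $a(\mathbf k)$ over all words is finite. In particular, the sum over words of length $n$ tends to $0$.

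*Proof.* In the variable $w=x^{L-2}$, the map $F$ on $(0,x_*)$ has derivative $z^{L-3}F'(x)$. With $q=\frac{2L-2}{L-2}$, both

$$z=1+hw-hw^q\qquad\text{and}\qquad F'=1+h(L-1)w-h(2L-1)w^q$$

are concave in $w$. They are therefore log-concave where positive.

Where $F'<0$, write $\varphi=-F'=A-B-1$, with $A=h(2L-1)w^q$ and $B=h(L-1)w<A$. Then

$$w^2\varphi\varphi_{ww}\le (q-1)A\cdot q(A-B)\le(qA-B)^2=w^2\varphi_w^2 .$$

So $\log|z^{L-3}F'|$ is concave on both branches. The map therefore has nonpositive Schwarzian derivative in $w$, as do its iterates.

We apply the Koebe principle (de Melo and van Strien, 1993, Section IV.1). It states that a $C^3$ diffeomorphism onto an open interval, with nonpositive Schwarzian, has bounded distortion on the preimage of any compact subinterval. The bound depends only on the two image intervals.

The change of variable has bounded distortion on $[x_-,x_*]$. Hence all $\chi_{\mathbf k}$ have uniformly bounded distortion there, and $a(\mathbf k)\le C|\chi_{\mathbf k}(H)|$. An orbit visits $H$ at most once, so the intervals $\chi_{\mathbf k}(H)$ are pairwise disjoint. Their total length is finite. ∎

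#### B.1.2 Proof of Proposition 1

**Part (b).** Negative points tend to $0$ by Lemma 2, and only countably many orbits hit $0$. An orbit that stays positive lies in $(0,x_-]\cup Y$. It returns to $Y$ infinitely often, because $F(x)>x$ on $(0,1)$. By Lemma 3, such orbits form a null set.

**Part (a).** It remains to check the condition on $m$. For $x\in(0,1]$ put $u=hx^{2L-2}$ and $\tilde u=hF(x)^{2L-2}$. Since $0<u<3/2$, we need $|1-u|(\tilde u-1)<1$ only where $\tilde u\ge2$. Such $x$ stay away from $0$, so the condition is open in $h$.

*Depth three.* Evaluation gives $\gamma(1.2)<1<\gamma(1.221)$. At $h=1.25$ it gives $\bar x<1.2$, hence $\gamma<1.1$. For $h\in[1.2,1.25]$, the map $F$ increases on $[0,0.75]$, and we obtain the following bounds.

| Range of $x$ | Bound on $\lvert1-u\rvert$ | Bound on $\tilde u$ |
|---|---|---|
| $(0,0.7]$ | $<1$ | $1.86$ |
| $[0.7,0.75]$ | $0.712$ | $2.24$ |
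| $[0.75,1]$ | $0.621$ | $2.592$ |

The condition holds in each row.

*Depth at least five.* By openness it suffices to take $h=h_{\rm c}$, where $h\bar x^{2L-2}=\bar x^L/(\bar x^L-1)$. If $\tilde u\ge2$, this gives

$$\bar x^L\le2,\qquad h\ge2^{2/L-1},\qquad \tilde u-1\le h\bar x^{L-2}\le2^{1-2/L}h .$$

Testing $F$ at $2^{-1/L}$ then yields $(1+2^{4/L}/8)^L\le4$. This is false for $L=9,11$ by evaluation, and for $L\ge13$ because $(9/8)^{13}>4$.

For $L=5,7$, testing at $0.91$ and $0.93$ gives $h_{\rm c}<0.85$ and $h_{\rm c}<0.67$, respectively. Since $s^{3/5}(1-s)<0.35$, we have $u=\tilde u/z^{2L-2}\ge2/(1+0.35h)^{2L-2}$. The product $|1-u|(\tilde u-1)$ is thus at most $0.755\cdot1.29$ and $0.842\cdot1.10$, respectively. Both are below $1$. ∎

### B.2 Proofs for Aligned Networks

Let $\Phi$ be the GD map of (2). It commutes with changing an even number of signs. Put

$$\pi=\prod_\ell w_\ell,\qquad x=\pi^{1/L},\qquad\beta=\max_{i,j}|w_i^2-w_j^2|,\qquad \mu_{ij}=h(1-\pi)\prod_{\ell\ne i,j}w_\ell .$$

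For $i\ne j$ we have $w_i'=w_i+\mu_{ij}w_j$. Hence

$$w_i'\pm w_j'=(1\pm\mu_{ij})(w_i\pm w_j),\qquad w_i'^2-w_j'^2=(1-\mu_{ij}^2)(w_i^2-w_j^2). \tag{3}$$

For bounded $x$ and $\beta\le\rho$, with $o(1)$ uniform as $\rho\to0$,

$$x'=F(x)+o(1),\qquad|\mu_{ij}|=|z-1|+o(1),\qquad\det D\Phi=F'(x)(2-z)^{L-1}+o(1). \tag{4}$$

**Features below the threshold.** Let $h<h_{\rm c}$. For small $s$ we have $0<z<7/4$ on $[0,\bar x+s]$, and $F$ maps this interval into $[0,\bar x+s)$. When $x\le1$, positive weights do not decrease. When $x>1$, they land at $F(x)+o(1)\ge c$. By (3) and (4), the set $\{w>0,\ x\le\bar x+s,\ \beta\le\rho\}$ is therefore invariant for small $\rho$, and $\inf_tx_t>0$ on it.

For indices with zero target, small weights do not grow in absolute value. This proves boundedness for $k>p$, and the lower bounds on $s_k$, in both theorems.

#### B.2.1 Proof of Theorem 1

For $i\le p$, apply Proposition 1(b). The orbit must exceed $x_*>1$ before it becomes negative. If $h_k\le1/L$, then $F$ increases on $[0,1]$, so the $k$-th orbit increases to $1$. Indices with zero target follow $w'=w-\eta w^{2L-1}$ and tend to $0$. ∎

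#### B.2.2 Proof of Theorem 2

Fix $h\in\mathcal H_L$. By (3), (4) and Lemma 2, the set $\mathcal T=\{x\in\mathcal I,\ \beta\le\rho\}$ is invariant for small $\rho$, and $\beta$ never increases. We discard the null set of orbits on which $\det D\Phi$ ever vanishes or two of the $|w_\ell|$ ever coincide.

Let $P(w)$ be the product of the $L-1$ gaps between consecutive sorted values $w_\ell^2$. Sorting minimizes this product among all orderings, since the sorted path is a minimum spanning tree. Hence

$$P(w')\le P(w)\prod|1-\mu_{ij}^2|, \tag{5}$$

with the product over the pairs that are adjacent in the sorting of $w$. Define the *gain* of an orbit segment from $w$ to $\Phi^n(w)$ as

$$|\det D\Phi^n(w)|\cdot P(w)/P(\Phi^n(w)).$$

Gains multiply under concatenation.

Fix $x_-<\lambda_1<x_{\rm c}<\lambda_2<x_+$. A *visit* is a time with $x\ge\lambda_1$. It is *critical* if also $x\le\lambda_2$. At all times other than critical visits, $|\det D\Phi|\ge c$.

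**Step 1: Runs between visits are finite and have gain at least $c$.** During such a run, $|\mu_{ij}|<0.8$ and $1-\pi\ge c$. After relabeling and changing signs, $|w_1|<w_2<\dots<w_L$. By (3) this ordering persists. Moreover $|\mu_{ij}|\le\mu_{12}$, and

$$w_1'-w_1\ge c\,w_2\cdots w_L>0 .$$

Suppose the run is infinite. Since $w_1+w_2$ is bounded, (3) gives $\sum_t\mu_{12}<\infty$. All gaps then have nonzero limits, so $w_3,\dots,w_L$ are bounded below. This bounds $\mu_{12}$ below, a contradiction.

For the gain, note that $D\Phi=I+(\mu_{ij})_{i\ne j}-h\nabla\pi\nabla\pi^\top$. Every permutation other than the identity and $(1\,2)$ uses at least two off-diagonal positions other than $(1,2)$ and $(2,1)$. At those positions, $\mu_{ij}^2\le\mu_{13}^2\le C(w_1'-w_1)$. Also $\|\nabla\pi\|^2\le C(w_1'-w_1)$. Therefore

$$\det D\Phi=1-\mu_{12}^2+O(w_1'-w_1).$$

By (5), $P(w')\le(1-\mu_{12}^2)P(w)$. Since $\det D\Phi\ge c$, each step has gain at least $\exp(-C(w_1'-w_1))$. These factors telescope.

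**Step 2: Collapses shrink the gap and cause long plateaus.** Let $t_0<t_1<\cdots$ be the visits, and put $k_n=t_{n+1}-t_n-1$. At a visit, change signs so that $w>0$, and put $\varrho=\max_\ell|w_\ell'|$. By (3),

$$|1-\mu_{ij}^2|\le C\varrho,\qquad|w_i'-w_j'|\le C\beta. \tag{6}$$

Call the visit a *collapse* if $\min_\ell w_\ell'<\varrho/2$.

If visit $n$ is not a collapse, the smallest weight starts the following run at $\varrho/2$ or above. It then obeys $w_1'\ge w_1+cw_1^{L-1}$, so

$$1+k_n\le C\varrho^{-(L-2)}. \tag{7}$$

At a collapse after time $0$, we have $x\le\bar x+o(1)$, and so $1-\gamma-o(1)\le z\le o(1)$. We claim that

$$\beta'\le(\gamma^2-1+o(1))\beta,\qquad k_n\ge c\beta^{-(L-2)/2}. \tag{8}$$

The first bound follows from (3) and (4). For the second, it suffices to find a time in the run with $\max_\ell|w_\ell|\le C\sqrt\beta$. Indeed, a maximum of size $s$ grows by at most $Cs^{L-1}$ per step.

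If some $w_\ell'\ge0$, then (6) gives $\varrho\le C\beta$. Otherwise $\pi'<0$, because $L$ is odd, and the weight $w_1$ of Step 1 must later cross zero. At that moment $x=o(1)$ by (4). Also $|w_1|\le Cw_L^{L-1}$ and $w_L^2\le w_1^2+\beta$. Hence $w_L\le2\sqrt\beta$, which proves (8).

**Step 3: Stretches without collapses have large gain.** Call the segment from $t_n$ to $t_{n+1}$ a *transition*. By Step 1, (5) and (6), its gain is at least

$$c\,|\det D\Phi(w(t_n))|\,\varrho^{-(L-1)}. \tag{9}$$

Call it *regular* if none of $t_n,t_{n+1},t_{n+2}$ is a collapse. A visit at a definite distance from $Y$ lies in $H$ or beyond $x_*$. It is then a collapse or is followed at once by one. So both ends of a regular transition have $x$ within $o(1)$ of $Y$. By (7) and (9), its gain is at least $c(1+k_n)^{(L-1)/(L-2)}$. The reciprocals of these bounds are summable over $k_n$.

A *block* consists of $n_0$ consecutive regular transitions, and its word $\mathbf k$ lists their values $k_n$. Suppose all letters are at most $k_0$. As $\rho\to0$, the block approaches a balanced orbit that starts in $\chi_{\mathbf k}(Y)$. By (4) and (5), the lower bound for the gain of each step tends to $|F'|/z^{L-1}$. The product of the factors $z$ is the ratio of the final and initial values of $x$. So the block has gain at least $1/(C_1a(\mathbf k))$, where $C_1=2(x_*/x_+)^{L-1}$.

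Choose $n_0$ by Lemma 3 so that $\sum C_1a(\mathbf k)\le1/4$. Next choose $k_0$ so that the reciprocal gain bounds of the remaining words sum to at most $1/4$. Finally choose $\rho$. Every block then has gain at least $1/\hat a(\mathbf k)$, for numbers $\hat a(\mathbf k)$ with

$$\sum_{\mathbf k}\hat a(\mathbf k)\le\tfrac12. \tag{10}$$

By construction, $1/\hat a(\mathbf k)$ is at most exponential in the duration of the block.

**Step 4: A volume count.** Since null sets pull back to null sets, we may assume $t_0=0$. Put

$$D_i=\big\lceil\log^+(1/|\det D\Phi(w(t_i))|)\big\rceil .$$

Consider a visit $t=t_n$ preceded by $j$ collapses. Divide each maximal stretch of regular transitions before $t$ into blocks, from left to right. This gives $b$ blocks and $\nu\le C(j+1)$ leftover transitions. The *record* of the orbit consists of the words of the blocks, the endpoints and values $D_i$ of the leftover transitions, and $D_n$.

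We bound the volume of the initial points with a given record, using three facts.

*Multiplicity.* On the balanced points with $x\le\lambda_1$, the map $\Phi$ is injective with invertible derivative. It is therefore injective on a neighborhood of this compact set. The same holds for $x\ge\lambda_2$ in each orthant, and a regular transition keeps its orthant at its first step. At a leftover visit, Bézout's theorem allows at most $(2L-1)^L$ nondegenerate preimages. So $\Phi^t$ is at most $C^\nu$-to-one on the record.

*Jacobian.* Put $J=\prod_{\rm blocks}\hat a(\mathbf k)^{-1}\prod_{\rm leftover}ce^{-D_i}$. Step 3 and $P\le1$ give $|\det D\Phi^t|\ge JP(w(t))$. The bound $|\det D\Phi|\ge c$ away from critical visits also gives $|\det D\Phi^t|\ge Je^{-Ct}$.

*Image.* On $\mathcal T\cap\{x\ge\lambda_1\}$, use $x$ and the sorted gaps as coordinates, separately for each orthant and ordering. These coordinates have Jacobian bounded above and below. The zero of $F'$ is simple. So for fixed gaps, a given value of $D_n$ confines $x$ to a set of length at most $Ce^{-D_n}$. The integral of $1/\max(P,e^{-Ct})$ over the gaps is at most $Ct^{L-1}$.

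By change of variables, the record has volume at most

$$C^{\nu+1}t^{L-1}e^{-\Xi}\prod_{\rm blocks}2\hat a(\mathbf k),\qquad \Xi=D_n+b\log2-\sum_{\rm leftover}D_i .$$

For fixed $t$ and $\nu$, there are at most $(t+2)^{3(\nu+1)}$ choices of the leftover endpoints and of the numbers of blocks between them. The sum over words is at most $1$ by (10), and $\sum_{D\ge0}(2+D)^{-2}<1$. Hence, for large $C_2$, the records violating

$$\Xi\le C_2(\nu+1)\log(t+2)+2\log(2+D_n)+2\sum_{\rm leftover}\log(2+D_i) \tag{11}$$

have total volume at most $t^{-2}$. By Borel–Cantelli, almost every orbit satisfies (11) at all late visits.

**Step 5: Conclusion.** Fix such an orbit and $\varsigma\in(0,1)$. Constants may now depend on both. Let $\Lambda$ be the sum of $D_i$ over the critical visits before $t_n$. The other $D_i$ are bounded, and $2\log(2+D)\le\varsigma D+C$. So (11) gives

$$(1-\varsigma)D_n+b\log2\le(1+\varsigma)\Lambda+C(j+1)\log(t_n+2).$$

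Each critical visit therefore replaces $\Lambda$ by at most $\frac2{1-\varsigma}\Lambda+C(j+1)\log(t_n+2)$. Each is followed at once by a collapse, so at most $j+1$ of them precede $t_n$. This bounds $\Lambda$, and then $b$. Thus

$$n=n_0b+\nu\le C(j+1)\Big(\frac2{1-\varsigma}\Big)^j\log(t_n+2). \tag{12}$$

If there are infinitely many collapses, then (8) gives $\beta\to0$. The $o(1)$ in (8) then tends to zero along the orbit, and

$$t_n\ge c\,(\gamma^2-1+\varsigma)^{-j(L-2)/2}.$$

Since $\varsigma$ is arbitrary, (12) yields $n\le t_n^{\theta+o(1)}$, with $\theta$ as in the theorem.

If there are finitely many collapses, then (12) gives $n\le C\log t_n$. The $k_n$ are then unbounded, so (7), (6) and (3) again give $\beta\to0$.

In both cases $x_{t+1}-F(x_t)\to0$. By (★), the number of times up to $T$ with $|x_t|\ge\varepsilon$ is at most $C_\varepsilon$ times one plus the number of visits. This is the claimed count. Finally, there are infinitely many visits and $F\ge1$ on $[\lambda_1,1]$. Hence $\limsup_t x_t\ge1$. ∎

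### B.3 Proofs for Unaligned Networks

#### B.3.1 Proof of Lemma 1

We have $Z_\ell=G_\ell W_\ell^\top=W_{\ell+1}^\top G_{\ell+1}$, so the terms linear in $\eta$ cancel in $B_\ell'$. Also $\langle W_{\ell+1}G_\ell,G_{\ell+1}W_\ell\rangle=\|Z_\ell\|^2$. Expanding gives

$$\langle B_\ell,K_\ell\rangle=\|Z_{\ell+1}\|^2+\|Z_{\ell-1}\|^2-2\|Z_\ell\|^2-\|X_\ell\|^2 .$$

Now $\|Z_\ell\|^2=\operatorname{tr}Z_\ell^2+\frac12\|\Omega_\ell\|^2$, and $\operatorname{tr}Z_\ell^2$ does not depend on $\ell$ by cyclicity. Sum by parts, using $\omega_{\ell+1}+\omega_{\ell-1}-2\omega_\ell=-2$. ∎

#### B.3.2 Supporting Results

After rotating and rescaling, the target is $M=\mathbf e\mathbf e^\top$, with $\mathbf e$ the first basis vector, and the step is $h\in\mathcal H_L^*$. Put

$$\pi=\mathbf e^\top W_{L:1}\mathbf e,\qquad x=\pi^{1/L},\qquad g=\pi-1,\qquad N=W_{L:1}-\pi M,$$

$$\mathbf a_\ell=W_{L:\ell+1}^\top\mathbf e,\qquad\mathbf b_\ell=W_{\ell:1}\mathbf e .$$

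Then $G_\ell=g\,\mathbf a_\ell\mathbf b_{\ell-1}^\top+O(\|N\|)$ on bounded sets. Block subscripts refer to the splitting $\mathbb R\mathbf e\oplus\mathbf e^\perp$.

GD commutes with the *gauge* transformations $W_\ell\mapsto Q_\ell W_\ell Q_{\ell-1}^\top$, where the $Q_\ell$ are orthogonal and $Q_0=Q_L=I$. Let $\mathcal L$ be the set of gauge images of $(xM,\dots,xM)$ with $x\in\mathcal I$. Below, $o(\cdot)$ is uniform as the distance to $\mathcal L$ tends to zero.

**Normal form.** Near $\mathcal L$, with $x$ bounded away from $0$, rotate each $\mathbf b_\ell$, $\ell<L$, onto the first axis. This gives

$$W_\ell=\begin{pmatrix}x+\xi_\ell&p_\ell^\top\\ q_\ell&R_\ell\end{pmatrix},\qquad q_1=\dots=q_{L-1}=0,$$

with $\xi,p,q,R$ small. Put $\delta=\|(\xi,p,q)\|$. Since $\prod(x+\xi_\ell)=x^L$, we have $\sum\xi_\ell=O(\delta^2)$. As coordinates on this slice we use $x$ and

$$y=\Big(\big(x(\xi_{\ell+1}-\xi_\ell),\ xp_{\ell+1}\big)_{\ell<L},\ (p_1,q_L),\ R\Big).$$

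When $F(x)\ne0$, a GD step followed by the small rotations that restore this form is a smooth map $\hat\Phi$. It preserves $\{\delta=0\}$, and

$$\hat\Phi(x,0)=(F(x),0),\qquad D\hat\Phi(x,0)=\operatorname{diag}(F',\ \kappa I,\ mI,\ I),\qquad\kappa=z(2-z). \tag{13}$$

To verify (13), expand the loss to second order in $(p,q,R)$:

$$f=\tfrac12\Big(\prod_\ell(x+\xi_\ell)-1\Big)^2+gx^{L-2}\sum_{\ell<L}p_{\ell+1}\cdot q_\ell+\tfrac12x^{2L-2}\big(\|p_1\|^2+\|q_L\|^2\big)+\cdots$$

Since $hgx^{L-2}=1-z$, a step multiplies $\xi_{\ell+1}-\xi_\ell$ and $p_{\ell+1}-q_\ell$ by $2-z$ to first order. It multiplies $p_1$ and $q_L$ by $m$ and fixes $R$. To first order, the rotations only add equal vectors to $p_{\ell+1}$ and $q_\ell$. This proves (13).

**A weight.** Set $\psi=1$ for $x\le1$ and $\psi=\max(1,\lambda m^2)$ for $x>1$, with $\lambda>1$ close to $1$. Then $\psi$ is continuous and equals $1$ near $x=1$. Moreover,

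$$m(x)^2\,\psi(F(x))<\psi(x)\qquad\text{for }x\in\mathcal I\setminus\{0\}. \tag{14}$$

For $x>1$ this holds because $F(x)<1$. For the other $x$ it follows from $|m(x)|<1$ and the definition of $\mathcal H_L^*$, applied on the compact set $\{x\in[0,1]:F(x)\ge1\}$.

#### B.3.3 Proof of Proposition 2

Put $\upsilon^2=(\|N_{12}\|^2+\|N_{21}\|^2)/x^{2L-2}$, and define $\mathcal V=\mathcal B+\Gamma\mathcal U$, where

$$\mathcal B=\sum_\ell\omega_\ell\|B_\ell\|^2,\qquad \mathcal U=\|(I-M)W_L\|^2+\|W_1(I-M)\|^2+(\psi(x)-1)\upsilon^2 .$$

The last term is taken to be zero for $x\le1$. Let $\mathcal T_\rho=\{x\in\mathcal I,\ \mathcal V\le\rho\}$.

A network with all $B_\ell=0$ and $(I-M)W_L=W_1(I-M)=0$ is gauge equivalent to $(xM,\dots,xM)$. So $\mathcal T_0=\mathcal L$. Also $\mathcal T_\rho$ is compact, since normalizing an unbounded sequence would give a nonzero network of this form with $x=0$. Hence $\mathcal T_\rho$ shrinks to $\mathcal L$ as $\rho\to0$.

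We show that for large $\Gamma$ and small $\rho$, on $\mathcal T_\rho$,

$$\mathcal V'\le\mathcal V-c\Big(\sum_\ell\|K_\ell\|^2+\|N\|^2\Big). \tag{15}$$

We use the following exact formula, and its mirror image for $W_1$:

$$\|(I-M)W_L'\|^2-\|(I-M)W_L\|^2=-2h\|(I-M)N\|^2+h^2\|(I-M)NW_{L-1:1}^\top\|^2. \tag{16}$$

**Case 1: $|x|\le\varepsilon_1$, with $\varepsilon_1$ small.** All layers have norm at most $2\varepsilon_1$. First replace the residual $gM+N$ by $gM$. Write $W_{L:\ell+2}^\top(gM)W_{\ell-1:1}^\top=s\,\hat{\mathbf a}\hat{\mathbf b}^\top$ with unit vectors, so that $s=O(\varepsilon_1)$. Put $\mathbf u=W_{\ell+1}^\top\hat{\mathbf a}$ and $\mathbf v=W_\ell\hat{\mathbf b}$. Then

$$K_\ell=s^2(\mathbf v\mathbf v^\top-\mathbf u\mathbf u^\top),\qquad Z_\ell=s\,\mathbf u\mathbf v^\top,\qquad\hat{\mathbf a}^\top X_\ell\hat{\mathbf b}=s(\|\mathbf u\|^2-\|\mathbf v\|^2).$$

It follows that $\|K_\ell\|^2=s^2\big((\hat{\mathbf a}^\top X_\ell\hat{\mathbf b})^2+\|\Omega_\ell\|^2\big)$. Restoring $N$ changes each matrix by $O(\|N\|)$, so

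$$\|K_\ell\|^2\le C\varepsilon_1^2\big(\|X_\ell\|^2+\|\Omega_\ell\|^2\big)+C\|N\|^2 .$$

Both $\Omega_0$ and $\Omega_L$ are $O(\|N\|)$. For small $\varepsilon_1$, Lemma 1 now gives $\mathcal B'-\mathcal B\le-\sum\|K_\ell\|^2+C\|N\|^2$. By (16), $\mathcal U'-\mathcal U\le-h\|N\|^2$. This proves (15) for large $\Gamma$.

**Case 2: $|x|\ge\varepsilon_1$.** Use the normal form and put $\zeta=|g|\delta$. Multiplying out the blocks gives

$$B_\ell\mathbf e=\big(2x(\xi_{\ell+1}-\xi_\ell),\ xp_{\ell+1}\big)+o(\delta),\qquad\upsilon^2=\|p_1\|^2+\|q_L\|^2+o(\delta^2).$$

Hence $\delta^2\le C(\sum\|B_\ell\mathbf e\|^2+\|N\|^2)$.

For $\ell<L$, the vector $\mathbf b_\ell$ lies on the first axis, and the lower part of $\mathbf a_\ell$ is $x^{L-\ell-1}p_{\ell+1}+o(\delta)$. Substituting in $K_\ell$ gives

$$h^2K_\ell\mathbf e=-(1-z)^2B_\ell\mathbf e+o(g^2\delta)+O(|g|\|N\|+\|N\|^2).$$

All entries of $G_\ell$ except the corner are $O(\zeta+\|N\|)$. So $(K_\ell)_{22}=O(\zeta^2+\|N\|^2)$, while $(B_\ell)_{22}=o(1)$. Since $1-(1-z)^2=\kappa$, we obtain

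$$\|B_\ell'\|^2-\|B_\ell\|^2\le-(1-\kappa^2)\|B_\ell\mathbf e\|^2+o(\zeta^2)+O(\zeta\|N\|+\|N\|^2).$$

Lemma 2 gives $1-\kappa^2\ge cg^2$. Therefore $\mathcal B'-\mathcal B\le-c\zeta^2+C\|N\|^2$.

If $\psi(x')\ne1$, then $x'>1$ and $|g|\ge c$. In that case (13) and the invariance of $\{\delta=0\}$ give $\upsilon'^2=m^2\upsilon^2+o(\zeta^2)$. In (16), we have $W_{L-1:1}^\top W_{L-1:1}=x^{2L-2}M+o(1)$. Together these give

$$\mathcal U'-\mathcal U=\big(m^2\psi(F(x))-\psi(x)\big)\upsilon^2-4h\|N_{22}\|^2+o(\zeta^2+\|N\|^2).$$

By (14), this is at most $-c\|N\|^2+o(\zeta^2)$. Since $\|K_\ell\|\le C(\zeta+\|N\|)$, choosing $\Gamma$ and then $\rho$ proves (15).

**Conclusion.** With $\mathcal I$ and $\psi$ fixed, these estimates are uniform for steps near $h$. Since $F(\mathcal I)\subset\operatorname{int}\mathcal I$, the set $\mathcal T_\rho$ is invariant for small $\rho$. It contains a ball around $0$. Summing (15) gives $K_\ell\to0$ and $N\to0$.

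By compactness, it remains to show that $x'=F(x)$ wherever $N=0$ and all $K_\ell=0$. If the gradient vanishes, then $g\pi=\langle G_\ell,W_\ell\rangle=0$, so $x$ is a fixed point of $F$.

Otherwise, $\operatorname{tr}K_\ell=0$ shows that all $G_\ell$ have the same nonzero norm. Then $K_\ell=0$ forces $\mathbf a_\ell\parallel\mathbf b_\ell$. In a suitable gauge every layer is therefore block diagonal. The equal gradient norms make the corner entries equal up to sign, and so $x'=F(x)$. ∎

#### B.3.4 Proof of Theorem 3

Call a subset of the slice *horizontal* if any two of its points satisfy $\|\Delta y\|\le|\Delta x|$.

**Lemma 4 (Escape).** For each $\varepsilon>0$ there are $\rho,\tau_0,c,C>0$ with the following property. Fix any steps in $[h-\tau_0,h+\tau_0]$ and any horizontal subset of $\mathcal T_\rho$. Its points with $x_t\ge\varepsilon$ for all $t\le T$ have initial $x$-coordinates in a set of measure at most $Ce^{-cT}$.

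*Proof.* For small $\rho$ and $\tau_0$, such an orbit has $F^2(x_t)>0$ for $t\le T-2$. So it lies in $(0,x_-)\cup Y$ and returns to $Y$ at bounded intervals. Its initial segment, before it reaches $Y$, has boundedly many possible lengths. For two points with the same initial length, (13) shows that this segment shrinks $|\Delta x|$ by a bounded factor and ends with $\|\Delta y\|\le C_0|\Delta x|$.

Group the subsequent returns into words of length $n_0$. Only finitely many words occur. For small $\rho$ and $\tau_0$, a group with word $\mathbf k$ starts with $x\in\chi_{\mathbf k}(Y)$.

On the product of this interval with a small ball in $y$, the derivative of the group is close to a block diagonal matrix, by (13). Its $x$-entry has constant sign and modulus at least $1/a(\mathbf k)$. Its $y$-block has norm at most $\sqrt{\max\psi}$, by (14) and $|\kappa|\le1$.

Choose $n_0$ by Lemma 3 so that $\sum a(\mathbf k)\le1/(4\sqrt{\max\psi})$, and then choose $\rho$ and $\tau_0$. For two points with the same word, the group preserves $\|\Delta y\|\le C_0|\Delta x|$ and multiplies $|\Delta x|$ by at least $1/(2a(\mathbf k))$. Points sharing their first $j$ words thus lie in an $x$-interval of length at most $C\prod2a(\mathbf k)$. These lengths sum to at most $C2^{-j}$, and we may take $j\ge cT-C$. ∎

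**Part (a).** Apply Lemma 4, with a threshold $\varepsilon_0$, to the lines $y=\text{const}$. By Fubini, the points whose orbits always have $x\ge\varepsilon_0$ form a null subset of the slice. The gauge action on the slice is a submersion, so they also form a null subset of the parameter space. Taking preimages, almost every orbit in $\mathcal T_\rho$ has $x_t<\varepsilon_0$ infinitely often.

If $\varepsilon_0$ is small, every $F$-orbit starting in $\mathcal I$ below $\varepsilon_0$ has, within bounded time, $n$ consecutive points as close to $0$ as we wish. Proposition 2 transfers this to GD.

**Part (b).** Fix $\varepsilon_0=1/4$ in Lemma 4. A *burst* is a maximal run of times with $x\ge\varepsilon_0$. It starts with $x\in[\varepsilon_0,2\varepsilon_0]$.

As the first step size of a burst varies, the next iterate traces a curve with $dx/dh\ge c$ and $dy/dh=o(1)$. This curve is horizontal. By Lemma 4 and Fubini, the length of a burst has a uniform exponential tail conditionally on the past, with constants depending on $\tau$. By the strong law for martingale differences, the first $k$ bursts almost surely have total length $O(k)$.

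By Proposition 1(b), each $x\in[\varepsilon_0,2\varepsilon_0]$ admits a nonempty open set of finite step sequences that make its exact balanced orbit negative. By compactness, there are $n_1$ and $p_0>0$ such that this happens within $n_1$ steps with probability at least $p_0$, for all such $x$. Call a burst *fatal* if this event occurs for its starting value and the next $n_1$ step sizes.

Select every $n_1$-th burst. The selected bursts use disjoint sets of step sizes for this test. If there are infinitely many, the same strong law shows that an asymptotic fraction of at least $p_0$ of them are fatal.

By Proposition 2, a fatal burst starting at time $t$ has $x_{t+n_1}\le o(1)$ as $t\to\infty$. It is therefore followed by a period with $x<\varepsilon_0$ whose length tends to infinity. So only $o(T)$ bursts start before time $T$, and their total length is $o(T)$.

By (★), for every $\varepsilon>0$ we have $|x_t|\ge\varepsilon$ at only $o(T)$ of the first $T$ times. Since the iterates are bounded and $N\to0$, both limits follow.

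**The final claim.** The Hessian of $f$ vanishes at $0$, so the loss does not increase while $|x|\le\varepsilon_1$. If $f(\Theta(0))<f(0)$, then $x_t$ stays above a positive constant during this time. By Proposition 2 it eventually exceeds $\varepsilon_1$. For small $\rho$, each later step raises $x$ by a fixed amount until $x^L\ge0.99$. ∎
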